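\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{deff}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newenvironment{pf}{\par\smallskip\noindent{\sc Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\W}{\mathcal W}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE\bf The Interaction Order of Exact Shape Assembly:\\ from Dispersion to the Whole Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many identical agents must interact at a time for a prescribed collective shape to be exactly the ground state of a swarm? We study this question for mean-field potentials that depend only on relative positions. Three-body potentials never suffice for a distribution of full support, and analytic ones never suffice for a compact shape with interior. With aligned frames, one explicit four-body formula suffices for every distribution with an exponential moment, in every dimension. Its energy has no spurious local minima. With a weak thermostat added, it brings every sufficiently large swarm, from any initial configuration, as close to the target as desired, with high probability and in a time independent of the number of agents. Without aligned frames, four bodies remain necessary and sufficient in dimension at least two for Baire-generic densities and for an explicit dense family of Gaussian mixtures, although some smooth planar densities admit no finite order. Finally, we determine the order of dispersion formation control: a positive definite covariance with $s$ distinct eigenvalues requires exactly $2s+2$ bodies.
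\end{abstract}

\section{Introduction}

Physics and biology explain collective shapes as minimizers of interaction energies between identical individuals \cite{vonbrecht}. Inverse statistical mechanics asks which energy produces a given shape \cite{torquato}. For a fixed number of particles, Cohn and Kumar characterized the configurations that are unique ground states of isotropic pair potentials \cite{cohn}. A swarm, however, has no fixed size, and its shape is a probability distribution. Pair potentials can have nontrivial minimizers in this setting, including non-radial ones \cite{shu}, but this does not tell us which distributions can be prescribed.

Chen, Bautista Villar, Jayawardhana and Garcia de Marina \cite{source} proposed to connect these studies with formation control. Their \emph{dispersion formation control} prescribes the eigenvalues of the covariance matrix of the agents and nothing else. Higher moments are treated in \cite{liu,moments}, with local convergence guarantees. In these works, a global variable is first measured or estimated and is then fed back. A natural law has no such intermediate step: it is a sum of forces, each involving only a few individuals.

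This leaves open whether such objectives can be encoded exactly by a natural law, and how many individuals its forces must involve. We call the least such number the \emph{interaction order}. In engineering terms, a law of order $k$ averages a function of $k-1$ relative positions, and uses no memory, labels or messages. One might expect the order to grow with the detail of the specification. Table~\ref{tab} shows otherwise. With aligned frames, as assumed in \cite{source}, an entire distribution takes four bodies. The dispersion alone takes six for an ellipse and eight for a triaxial ellipsoid.

\begin{table}[h]
\caption{Interaction orders established in this paper}
\label{tab}
\centering
\begin{tabular}{|l||c||c|}
\hline
Target & Aligned frames & No common frame\\
\hline
Any distribution with full support and an exponential moment & $4$ & $\ge4$, and can be $\infty$ for $d=2$\\
Any compactly supported distribution with interior (analytic potentials) & $4$ & $\ge 4$\\
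Baire-generic density in $L^1(\R^d)$, $d\ge2$ & -- & $4$\\
Mixture of at least $d+2$ equal round Gaussians with generic centers, $d\ge2$ & $4$ & $4$\\
Dispersion $C^*\succ0$ with $s$ distinct eigenvalues & $2s+2$ & $2s+2$\\
\hline
\end{tabular}
\end{table}

Several earlier ideas enter the proofs. Many-body energies on measures and their optimality conditions are studied in \cite{bilyk}. Our four-body potential turns a regression identity of the classical type collected in \cite{kagan} into a squared kernel discrepancy, in the manner of \cite{stein}. The key point is that the centroid enters this identity linearly, so translation invariance costs only two additional bodies and preserves convexity at fixed centroid. We can then use the entropy argument of \cite{nitanda,chizat}.

Without aligned frames, we show that a generic density is determined, among all probability measures, by its distribution of distances. This is a continuum counterpart of the theorem of Boutin and Kemper \cite{boutin}, on which it relies; see \cite{memoli} for related inverse problems and counterexamples. Our example of infinite order uses the spectral-gap obstruction familiar from higher-order correlations \cite{jaming}. The upper bound for dispersion builds on the fact that the symmetric functions of a covariance matrix are mean squared volumes of simplices \cite{pronzato}.

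Section II gives the definitions and the problem. Section III proves the general lower bound and presents the four-body law with its stability analysis. Section IV removes the common frame, and Section V treats dispersion. As in the natural-science models, interactions are averaged over the whole swarm throughout.

\section{Preliminaries}

\subsection{Notation}

Let $\mathcal P_r$ be the set of probability measures on $\R^d$ with finite $r$-th moment, so that $\mathcal P_0$ contains all of them. We write $m(\mu)$ for the mean, $C(\mu)$ for the covariance matrix, $\mu^c$ for the translate of $\mu$ with mean zero, and $V(\mu)=\int|x|^2d\mu$. The quadratic Wasserstein distance is $\W$ and the relative entropy is $\KL$. The centered Gaussian with covariance $\tau I$ is $\gamma_\tau$, and $\gamma=\gamma_1$. A configuration $p=(p_1,\dots,p_n)$ has centroid $p_c$, barycentric coordinates $z_i=p_i-p_c$, and empirical measure $\mu_p=\frac1n\sum_i\delta_{p_i}$. A finite set of points is \emph{generic} if its coordinates are algebraically independent over $\mathbb Q$, which holds for Lebesgue-almost every choice.

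\subsection{Interaction potentials}

A \emph{$k$-body potential} is a continuous function $\Phi:(\R^d)^k\to\R$, together with an exponent $r\ge0$ such that $|\Phi|\le K\prod_j(1+|x_j|)^r$ for some $K$. Its energy is
\[
\En(\mu)=\int\Phi\,d\mu^{\otimes k},\qquad \mu\in\mathcal P_r ,
\]
and the minimizers of $\En$ are its \emph{ground states}. Adding dummy variables shows that this class contains all sums of potentials of order at most $k$.

We may symmetrize $\Phi$ without changing $\En$. By polarization, the symmetric kernel is determined by $\En$, so it has every invariance that $\En$ has. We call $\Phi$ \emph{relative} if it is invariant under simultaneous translations, and \emph{isotropic} if it is invariant under all simultaneous isometries.

For symmetric $\Phi$, the gradient law for single integrators $\dot p_i=u_i$ is
\begin{equation}\label{law}
u_i=-n\nabla_{p_i}\En(\mu_p)=-\frac{k}{n^{k-1}}\sum_{j_2,\dots,j_k}\nabla_1\Phi(p_i,p_{j_2},\dots,p_{j_k}).
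\end{equation}
A relative potential requires relative positions in aligned frames. An isotropic one requires no common frame.

\subsection{Known results}

We use the following three facts.

\emph{(F1) Unlabeled distances} \cite{boutin}; see also \cite{gortler}. If $P\subset\R^d$ is a generic set of $N\ge d+2$ points, every $N$-point set in $\R^d$ with the same multiset of mutual distances is congruent to $P$.

\emph{(F2) Macaulay bases} \cite{moller}. Suppose that the highest-degree forms of the polynomials $f_1,\dots,f_s$ have a common complex zero set of codimension $s$, that is, they form a regular sequence. Then every $P$ in the ideal $(f_1,\dots,f_s)$ can be written as $\sum_j a_jf_j$ with $\deg a_j+\deg f_j\le\deg P$.

\emph{(F3) Logarithmic Sobolev inequality} \cite{bakry}. If $\pi\propto\exp(-a|x|^2/2+\ell\cdot x-G)$ with $a>0$ and $G$ bounded, then $\KL(\mu|\pi)\le K\int|\nabla\log(\mu/\pi)|^2d\mu$, where $K=e^{\sup G-\inf G}/(2a)$.

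\subsection{Problem formulation}

We consider three target sets: the set $\mathcal T(\mu^*)$ of translates of a reference distribution $\mu^*$, the set $\mathcal O(\mu^*)$ of its images under isometries, and the set $\mathcal S(C^*)$ of distributions whose covariance is similar to $C^*$. The last is the desired dispersion of \cite{source}, taken over all swarm sizes at once.

\begin{deff}[Exact assembly]
A potential \emph{assembles} a target set if its ground states exist and are exactly the members of that set that lie in $\mathcal P_r$.
\end{deff}

\begin{problem}[Interaction order]
Find the least $k$ for which a relative, or an isotropic, $k$-body potential assembles a given target set.
\end{problem}

\section{Shape assembly with aligned frames}

\subsection{Three bodies are not enough}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\mu^*$ be a ground state of a relative potential $\Phi$ of order at most three. Assume that either
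\begin{itemize}
\item[(a)] the support of $\mu^*$ is $\R^d$, or
\item[(b)] the support of $\mu^*$ is compact with nonempty interior, and $\Phi$ is real analytic.
\end{itemize}
Then every mixture of two translates of $\mu^*$ is a ground state. In particular, $\Phi$ assembles neither $\mathcal T(\mu^*)$ nor $\mathcal O(\mu^*)$.
\end{theorem}

\begin{pf}
Take $\Phi$ symmetric of order three, and subtract a constant so that $\min\En=0$. Put $U_\mu(x)=\iint\Phi(x,y,z)\,d\mu(y)d\mu(z)$. Differentiating $\En((1-t)\mu^*+t\delta_x)$ at $t=0$ gives $U_{\mu^*}\ge0$. This function is continuous and $\int U_{\mu^*}d\mu^*=0$, so it vanishes on the support of $\mu^*$. In case (b) it is also real analytic. In both cases, therefore, $U_{\mu^*}\equiv0$, and the same holds for every translate. For two translates $\mu$ and $\nu$,
\[
\En((1-t)\mu+t\nu)=3t(1-t)^2\!\int U_\mu\,d\nu+3t^2(1-t)\!\int U_\nu\,d\mu=0 .
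\]
Choose a ball of radius $R$ with $\mu^*$-mass above $0.9$. If two translates are shifted by more than $4R$, their equal mixture gives mass at most $0.55$ to every ball of radius $R$. This ground state is not congruent to $\mu^*$.
\end{pf}

\begin{remark}
Some assumption like (a) or (b) is needed: the uniform distribution on $[-1,1]$ is assembled by the non-smooth pair potential $|x-y|^2/2-|x-y|$. The theorem also concerns ground states only, and not Gibbs states at a tuned positive temperature.
\end{remark}

\subsection{Control law}

For the rest of this section, $\mu^*$ has mean zero and $\int e^{c|x|}d\mu^*<\infty$ for some $c>0$. This covers, after translation, every compactly supported distribution. Let $Y,Y'$ be independent with law $\mu^*$, and let $V^*=V(\mu^*)$ and $\kappa(x)=e^{-|x|^2/2}$. Define
\begin{equation}\label{pot}
\begin{aligned}
\Phi(x_1,x_2,x_3,x_4)={}&\E\big[(x_1-x_2-Y)\cdot(x_3-x_4-Y')\,\kappa(x_1-x_3+Y-Y')\big]\\
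&+\big(\tfrac12|x_1-x_2|^2-V^*\big)\big(\tfrac12|x_3-x_4|^2-V^*\big).
\end{aligned}
\end{equation}
This is a relative, real analytic potential with $r=2$.

\begin{theorem}[Four bodies suffice]\label{thm:four}
The energy of \eqref{pot} is nonnegative and has the following properties.
\begin{itemize}
\item[(i)] It vanishes exactly on $\mathcal T(\mu^*)$. Moreover, $\En(\mu_j)\to0$ implies $\W(\mu_j^c,\mu^*)\to0$.
\item[(ii)] It is convex on the measures with any given centroid.
\item[(iii)] Every local minimizer in $(\mathcal P_2,\W)$ belongs to $\mathcal T(\mu^*)$.
\end{itemize}
\end{theorem}

\begin{pf}
By translation invariance, we may assume that $\mu$ is centered. Integrating out $x_2$ and $x_4$ gives
\begin{equation}\label{centered}
\En(\mu)=\iint h\,d\mu\,d\mu+(V(\mu)-V^*)^2,\qquad
h(x,x')=\E\big[(x-Y)\cdot(x'-Y')\,\kappa(x+Y-x'-Y')\big].
\end{equation}
Let $X\sim\mu$ be independent of $Y$, and let $\varphi,\varphi^*$ be the characteristic functions of $\mu,\mu^*$. Since $\kappa(x)=\int e^{i\xi\cdot x}d\gamma(\xi)$,
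\begin{equation}\label{wronski}
\iint h\,d\mu\,d\mu=\int\big|\E[(X-Y)e^{i\xi\cdot(X+Y)}]\big|^2d\gamma(\xi)
=\int|\varphi^*\nabla\varphi-\varphi\nabla\varphi^*|^2d\gamma .
\end{equation}
Thus, on centered measures, $\En$ is the squared norm of an affine function of $\mu$ that vanishes at $\mu^*$. This proves nonnegativity and (ii).

If \eqref{wronski} is zero, then $\nabla(\varphi/\varphi^*)=0$ near the origin, so $\varphi=\varphi^*$ there. Hence $\mu$ has the same moments as $\mu^*$. The exponential moment makes this moment problem determinate, so $\mu=\mu^*$.

Next let $\En(\mu_j)\to0$ with $\mu_j$ centered. Then $V(\mu_j)\to V^*$, so the sequence is tight and $|x|$ is uniformly integrable. Along any weakly convergent subsequence, $\varphi_j$ and $\nabla\varphi_j$ converge pointwise. By Fatou's lemma the limit makes \eqref{wronski} vanish, so it is $\mu^*$. Weak convergence and convergence of the second moments give convergence in $\W$. This proves (i).

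Finally, $\En((1-t)\mu+t\mu^*)=(1-t)^2\En(\mu)$, which proves (iii).
\end{pf}

\subsection{Stability analysis}

Theorem~\ref{thm:four} does not exclude local minima in the configuration space of a finite swarm. We therefore add a weak thermostat, consisting of independent noise and a pairwise attraction of the same size $\sigma$:
\begin{equation}\label{sde}
dp_i=\big(u_i-\sigma(p_i-p_c)\big)dt+\sqrt{2\sigma}\,dB_i .
\end{equation}
Here $u_i$ is given by \eqref{law} for the symmetrization of \eqref{pot}, and the $B_i$ are independent Brownian motions.

\begin{theorem}[Assembly from every configuration]\label{thm:dyn}
For every $\varepsilon>0$ there is $\sigma_0>0$ with the following property. For each $\sigma\in(0,\sigma_0]$ there are $T$ and $n_0$ such that the solution of \eqref{sde} satisfies
\[
\mathbb P\big\{\W(\mu^c_{p(t)},\mu^*)>\varepsilon\big\}\le\varepsilon
\]
for all $n\ge n_0$, all $p(0)\in\R^{dn}$ and all $t\ge T$.
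\end{theorem}

\begin{pf}
We assume $\sigma\le1$. The constants $K$ below do not depend on $n$ or $p(0)$.

\emph{Step 1: bounds on the force.} Put $w=x+Y-x'-Y'$ in \eqref{centered}. Then $x-Y=w+x'+Y'-2Y$, and polynomials in $w$ times $\kappa(w)$ are bounded. Since $h$ is symmetric, every derivative of $h$, including $h$ itself, satisfies
\begin{equation}\label{hbound}
|\partial^\alpha h(x,x')|\le K_\alpha\big(1+\min\{|x|,|x'|\}^2\big).
\end{equation}
For any $\mu\in\mathcal P_2$ define
\[
G_\mu=2\int h(\cdot,x')\,d\mu(x'),\qquad
b(x,\mu)=\big(4(V(\mu)-V^*)+\sigma\big)x+\nabla G_\mu(x)-\int\nabla G_\mu\,d\mu .
\]
By \eqref{hbound}, $|\partial^\alpha G_\mu|\le 2K_\alpha(1+V(\mu))$. With $\bar B=\frac1n\sum_iB_i$, equation \eqref{sde} gives
\begin{equation}\label{zsde}
dz_i=-b(z_i,\mu_z)dt+\sqrt{2\sigma}\,(dB_i-d\bar B).
\end{equation}
If $Z\sim\mu$ and $\tilde Z\sim\tilde\mu$ have second moments at most $L$, then
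\begin{equation}\label{lip}
\|b(Z,\mu)-b(\tilde Z,\tilde\mu)\|_{L^2}\le K_L\|Z-\tilde Z\|_{L^2}.
\end{equation}
To see this, differentiate along $Z_a=Z+aD$, where $D=\tilde Z-Z$ and $0\le a\le1$. The only term that needs attention contains the mixed derivative of $h$. Denoting independent copies by primes, \eqref{hbound} bounds it by
\[
K\,\E'\big[(1+|Z_a||Z_a'|)|D'|\big]\le K(1+\sqrt L\,|Z_a|)\|D\|_{L^2},
\]
which has the required $L^2$ norm.

\emph{Step 2: the variance forgets its initial value.} By It\^o's formula, the drift of $V=V(\mu_z)$ is at most
\begin{equation}\label{var}
-8(V-V^*)V+K(1+V)\sqrt V+2d\le-4V^2+K_0 .
\end{equation}
Hence there is no explosion. By Jensen's inequality and comparison, $\E V(t)\le\sqrt{K_0}/2+1/(4t)$. We can therefore fix $L\ge\sqrt{K_0}/2$ such that
\begin{equation}\label{tight}
\mathbb P\{V(t)>L\}\le\varepsilon/2\qquad\text{for all }t\ge1,\ n\text{ and }p(0).
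\end{equation}

\emph{Step 3: the mean-field flow.} Consider
\[
dZ=-b(Z,\mu_t)dt+\sqrt{2\sigma}\,dB,\qquad \mu_t=\mathrm{law}(Z(t)),
\]
where $\mu_0$ is centered and $V(\mu_0)\le L$. By \eqref{lip} and \eqref{var}, the solution is unique and global, stays centered, and satisfies $V(\mu_t)\le L$. Its drift is a bounded scalar multiple of $x$ plus a field that is bounded with all its derivatives. The standard Gaussian estimates for such diffusions bound the density of $\mu_1$ uniformly in $\mu_0$. The free energy $F=\En+\sigma\KL(\cdot|\gamma)$ is thus uniformly bounded at time $1$. Afterwards it satisfies the usual dissipation identity
\[
\frac{d}{dt}F(\mu_t)=-I(\mu_t),\qquad I(\mu)=\int|b(x,\mu)+\sigma\nabla\log\mu|^2d\mu .
\]

By Theorem~\ref{thm:four}(i), choose $\delta>0$ such that $\En(\mu)\le3\delta$ implies $\W(\mu^c,\mu^*)\le\varepsilon/2$. Let $\nu=\mu^**\gamma_\tau$, with $\tau$ so small that $\En(\nu)\le\delta$. Choose $\sigma_0\le1$ with $\sigma_0\KL(\nu|\gamma)\le\delta$, and fix $\sigma\le\sigma_0$. Then $F(\nu)\le2\delta$.

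We claim that $I$ is bounded away from zero on the centered measures with $V\le L$ and $F\ge3\delta$. Otherwise, take a sequence $\mu_j$ of such measures with $I(\mu_j)\to0$. Write
\[
b(\cdot,\mu_j)=\nabla\Psi_j,\qquad \Psi_j(x)=a_j|x|^2/2-\ell_j\cdot x+G_{\mu_j}(x).
\]
Along a subsequence, $a_j\to a$, $\ell_j\to\ell$, and $G_{\mu_j}$ converges in $C^1_{\rm loc}$ to a bounded function. Thus $\Psi_j\to\Psi$, and we may also assume that $\mu_j$ converges weakly to a probability measure $\mu$. For a smooth compactly supported vector field $v$, integration by parts gives
\[
\Big|\int(\nabla\Psi_j\cdot v-\sigma\operatorname{div}v)\,d\mu_j\Big|\le\|v\|_\infty I(\mu_j)^{1/2}\to0 .
\]
Therefore $\sigma\nabla\mu+\mu\nabla\Psi=0$ in distributions, so $\mu\propto e^{-\Psi/\sigma}$. Integrability forces $a>0$. For large $j$, (F3) then applies to $\pi_j\propto e^{-\Psi_j/\sigma}$ with a uniform constant, and $\KL(\mu_j|\pi_j)\to0$.

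On centered measures, the first variation of $\En$ at $\mu_j$ is $\Psi_j-\sigma|x|^2/2$. Theorem~\ref{thm:four}(ii) therefore yields
\[
F(\mu_j)-F(\nu)\le\sigma\KL(\mu_j|\pi_j)-\sigma\KL(\nu|\pi_j)\le\sigma\KL(\mu_j|\pi_j)\to0 .
\]
This contradicts $F(\mu_j)-F(\nu)\ge\delta$ and proves the claim. Consequently, there is a time $T_1$, independent of $\mu_0$, such that $F(\mu_{T_1})\le3\delta$. Hence
\begin{equation}\label{mf}
\W(\mu_{T_1},\mu^*)\le\varepsilon/2 .
\end{equation}

\emph{Step 4: finite swarms.} We use the coupling method of \cite{sznitman}. Start \eqref{zsde} from any configuration with $V\le L$, and start the mean-field flow from $\mu_0=\mu_{z(0)}$. Let
\[
dy_i=-b(y_i,\mu_t)dt+\sqrt{2\sigma}\,dB_i,\qquad y_i(0)=z_i(0).
\]
The $y_i$ are independent, and the average of their laws is $\mu_t$. On $[0,T_1]$ we have $y_i(t)=c_tz_i(0)+r_i(t)$, where $c_t$ is deterministic and bounded and $\sup_t|r_i(t)|$ has uniformly bounded moments.

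It follows that $\E\,\W^2(\mu_{y(t)},\mu_t)\to0$ as $n\to\infty$, uniformly in $t\le T_1$ and $z(0)$. Indeed, the indices with $|z_i(0)|>R$ form a fraction at most $L/R^2$. Coupling each of them with its own law costs $O(R^{-2})$ in total. The other variables have bounded fourth moments. Their cost tends to zero by Chebyshev's inequality, applied to the cells of a fine partition of a large ball. Now let $R\to\infty$.

Put $D(t)^2=\frac1n\sum_i|z_i-y_i|^2$. Choose $L'$ so that $\sup_{t\le T_1}V(\mu_{y(t)})\le L'$ with probability at least $1-\varepsilon/4$, and work on this event. Applying \eqref{lip} to an optimal coupling, and using that $b(\cdot,\mu_t)$ is Lipschitz, gives
\[
\|b(\cdot,\mu_y)-b(\cdot,\mu_t)\|_{L^2(\mu_y)}\le K\W(\mu_y,\mu_t).
\]
Until $D$ reaches $1$, \eqref{lip} and Gronwall's inequality then give
\[
D(t)\le K\Big(\sup_{a\le T_1}|\bar B(a)|+\int_0^{T_1}\W(\mu_{y(a)},\mu_a)\,da\Big).
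\]
The right side tends to zero in probability. So, for all $n$ above some $n_0$, we have $\W(\mu_{z(T_1)},\mu_{T_1})\le\varepsilon/2$ with probability at least $1-\varepsilon/2$.

For $t\ge T:=T_1+1$, apply this estimate from time $t-T_1$ by the Markov property, and combine it with \eqref{tight} and \eqref{mf}.
\end{pf}

\begin{remark}
The potential \eqref{pot} is the same for every accuracy and every swarm size. Theorem~\ref{thm:dyn} also gives a form of the resilience sought in \cite{source}. If agents are removed, added or displaced arbitrarily, and at least $n_0$ remain, the same estimate holds again after time $T$. The proof gives no explicit bound on $T$.
\end{remark}

\section{Shape assembly without a common frame}

In this section $d\ge2$, and the results concern ground states only. Let $\Delta\mu$ be the law of $|X-X'|$, where $X,X'$ are independent with law $\mu$. With $\chi(t)=\iint e^{it|x-y|^2}d\mu^*d\mu^*$, the energy
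\begin{equation}\label{dist}
\En_\Delta(\mu)=\int_\R\Big|\iint\big(e^{it|x-y|^2}-\chi(t)\big)d\mu(x)d\mu(y)\Big|^2e^{-t^2}dt
\end{equation}
comes from a bounded, analytic, isotropic four-body potential. It vanishes exactly when $\Delta\mu=\Delta\mu^*$. To use it, we need a version of (F1) in which neither the number of points nor the multiplicities of the distances are known.

\begin{lemma}\label{lem:clique}
Let $P\subset\R^d$ be a generic set of $N\ge d+2$ points. If $Z\subset\R^d$ has at least $N$ points and every distance between two of them occurs in $P$, then $Z$ is congruent to $P$.
\end{lemma}

\begin{pf}
Take $d+2$ points of $Z$, and label each pair by the pair of $P$ with the same length. The Cayley--Menger determinant of these points vanishes. Through the labels it is an integer polynomial in the coordinates of $P$, so it vanishes for every placement of $P$ in $\R^d$.

Suppose that a label is repeated. The labels then form a graph with fewer than $\binom{d+2}2$ edges. This graph is $(d+1)$-colorable, because an optimal coloring has an edge between any two color classes. Place the colors at the vertices of a regular unit simplex in $\R^d$. All labeled lengths become $1$, and the determinant becomes that of a regular simplex with $d+2$ vertices. This is nonzero, a contradiction.

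Any two pairs of $Z$ lie in a common set of $d+2\ge4$ points, so all distances in $Z$ are distinct. Thus $Z$ has exactly $N$ points and the same distances as $P$, and (F1) applies.
\end{pf}

\subsection{Generic densities}

\begin{theorem}\label{thm:generic}
The space of probability densities on $\R^d$, with the $L^1$ metric, contains a dense $G_\delta$ set of densities $\mu^*$ with the following properties.
\begin{itemize}
\item[(i)] Every probability measure $\mu$ with $\Delta\mu=\Delta\mu^*$ is congruent to $\mu^*$.
\item[(ii)] The least order of an isotropic potential that assembles $\mathcal O(\mu^*)$ is four.
\end{itemize}
\end{theorem}

\begin{pf}
The densities of full support form a dense $G_\delta$ set. By \eqref{dist} and Theorem~\ref{thm:lower}, it therefore suffices to prove (i).

Let $\mathsf d(\mu,\nu)$ be the infimum of the bounded-Lipschitz distances from $\mu$ to the isometric images of $\nu$. It is weakly continuous and vanishes only on congruent pairs. Let $\mathcal U_\varepsilon$ be the set of $\nu\in\mathcal P_0$ such that $\Delta\mu=\Delta\nu$ implies $\mathsf d(\mu,\nu)<\varepsilon$.

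This set is weakly open. Indeed, let $\nu_j\to\nu$, $\Delta\mu_j=\Delta\nu_j$ and $\mathsf d(\mu_j,\nu_j)\ge\varepsilon$. The laws $\Delta\mu_j$ are tight, so suitable translates of the $\mu_j$ are tight. Any of their limits shows that $\nu\notin\mathcal U_\varepsilon$. By Baire's theorem, it remains to show that the densities in $\mathcal U_\varepsilon$ are dense in $L^1$.

\emph{Step 1: adding beacons.} Fix a bounded density $\rho$ supported in the ball $B_R$, and fix $\theta\in(0,1)$. Every sufficiently fine finite net $\{\omega_a\}$ of the unit sphere has two properties:
\begin{itemize}
\item $\max_a|x\cdot\omega_a|\ge\frac23|x|$ for all $x$;
\item a probability measure on $B_{2R}$ with the same projections as $\rho$ onto all $\omega_a$ is within $\varepsilon/2$ of $\rho$.
\end{itemize}
The second follows by compactness, since the characteristic functions involved are $2R$-Lipschitz and agree on the lines $\R\omega_a$.

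Choose a generic set $\{q_0,\dots,q_N\}$, $N\ge d+2$, such that the directions $\omega_a$ of $q_a-q_0$ form such a net. Translate it so that $q_0=0$, and put
\[
\nu_\Lambda=(1-\theta)\rho+\frac\theta N\sum_{a=1}^N\delta_{\Lambda q_a}.
\]
We show that $\nu_\Lambda\in\mathcal U_\varepsilon$ for large $\Lambda$. For each $\Lambda$, let $\mu$ be any measure with $\Delta\mu=\Delta\nu_\Lambda$.

\emph{Step 2: recovering the beacons.} Let $f_0$ be the non-atomic part of $\mu$. For small $r$,
\[
(f_0\otimes f_0)\{|x-y|\le r\}\le\Delta\nu_\Lambda((0,r])\le Kr^d .
\]
The averages of $f_0$ over balls of radius $r/2$ are thus bounded in $L^2$ as $r\to0$, so $f_0$ has a density. Hence the atoms of $\Delta\mu$ arise only from pairs of atoms of $\mu$.

The weights $w_j$ of the atoms of $\mu$ therefore satisfy $(\sum w_j)^2=\theta^2$ and $\sum w_j^2=\theta^2/N$. There are at least $N$ atoms, and their mutual distances are distances between beacons. By Lemma~\ref{lem:clique}, after an isometry the atoms are the points $\Lambda q_a$. Equality in the Cauchy--Schwarz inequality gives $w_j=\theta/N$. Write $f_0=(1-\theta)f$.

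\emph{Step 3: recovering the density.} The non-atomic part of $\Delta\nu_\Lambda$ is supported in $[0,2R]\cup\bigcup_aI_a$, where $I_a=[\Lambda|q_a|-R,\Lambda|q_a|+R]$. For $x$ in the support of $f$, every distance $|x-\Lambda q_a|$ lies in this set.

Let $y$ be a limit of such points $x/\Lambda$ as $\Lambda\to\infty$. Then $|y-q_a|\in\{0,|q_1|,\dots,|q_N|\}$ for all $a\ge1$. No distance between two of $q_1,\dots,q_N$ is in this list, so $y$ is not one of these points. By Lemma~\ref{lem:clique}, $\{y,q_1,\dots,q_N\}$ is congruent to $\{0,q_1,\dots,q_N\}$. The distances are distinct, so the congruence fixes each $q_a$ with $a\ge1$. It is therefore the identity, and $y=0$.

Thus $|x|=o(\Lambda)$ uniformly on the support of $f$. For large $\Lambda$ this implies $|x-\Lambda q_a|\in I_a$ for each $a$. Since
\begin{equation}\label{far}
|x-\Lambda q_a|-\Lambda|q_a|=-x\cdot\omega_a+O(|x|^2/\Lambda),
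\end{equation}
the first property of the net gives $|x|\le2R$.

The non-atomic part of $\Delta\mu$ in $I_a$ now arises only from pairs consisting of a point of $f$ and the beacon $\Lambda q_a$. So $|x-\Lambda q_a|$ has the same law under $f$ and under $\rho$. By \eqref{far}, every weak limit of $f$ as $\Lambda\to\infty$ has the same projections as $\rho$ onto all $\omega_a$. The second property of the net gives $\mathsf d(\mu,\nu_\Lambda)<\varepsilon$ for large $\Lambda$.

Finally, replace the atoms of $\nu_\Lambda$ by narrow bumps. The resulting density is still in the weakly open set $\mathcal U_\varepsilon$, and its $L^1$ distance from $\rho$ is at most $2\theta$.
\end{pf}

\subsection{Gaussian mixtures}

Theorem~\ref{thm:generic} does not identify any particular density. The next result gives an explicit family, which is dense among the densities in $L^1$.

\begin{theorem}\label{thm:mixture}
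Let $\mu^*=\alpha*\gamma_\tau$, where $\tau>0$ and $\alpha=\sum_{a=1}^Nw_a\delta_{q_a}$ has $N\ge d+2$ generic centers and arbitrary positive weights of sum one. The least order of an isotropic potential that assembles $\mathcal O(\mu^*)$ is four, and it is attained by a bounded analytic potential.
\end{theorem}

\begin{pf}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, let $S=\tau+1$ and define
\[
Q(t)=t\prod_{a<b}\big(t-|q_a-q_b|^2\big),\qquad
\mathsf D=\sum_{l=1}^d\big(x_l-y_l+S\partial_{x_l}-S\partial_{y_l}\big)^2 .
\]
The operator $\mathsf D$ commutes with simultaneous isometries of $x$ and $y$. For $\mu\in\mathcal P_0$, put $\rho=\mu*\gamma$ and
\[
\En(\mu)=\En_\Delta(\mu)+\big\|e^{-|x-y|^2}Q(\mathsf D)[\rho(x)\rho(y)]\big\|^2_{L^2(\R^{2d})}.
\]
The function inside the norm is $\iint r_{x_1,x_2}\,d\mu(x_1)d\mu(x_2)$. Here $r_{x_1,x_2}$ is a polynomial in $x-y$, $x-x_1$ and $y-x_2$, multiplied by Gaussians in these three vectors. The kernel $\langle r_{x_1,x_2},r_{x_3,x_4}\rangle$ is thus bounded, analytic and isotropic. Since $(x+S\nabla)\gamma_S(x-q)=q\,\gamma_S(x-q)$, the energy vanishes on $\mathcal O(\mu^*)$.

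Conversely, let $\En(\mu)=0$ and put $u=e^{|x|^2/(2S)}\rho$. Then
\[
Q(S^2|\nabla_x-\nabla_y|^2)\,[u(x)u(y)]=0 .
\]
Let $J$ be the ideal of real polynomials $f$ with $f(S\nabla)u=0$, and let $A=\R[X_1,\dots,X_d]/J$. The map $f\mapsto f(S\nabla)u$ is injective on $A$, and so is its tensor square. Hence
\begin{equation}\label{tensor}
Q(|X-X'|^2)=0\quad\text{in }A\otimes A,
\end{equation}
where $X$ and $X'$ are the coordinates in the two factors.

Let $Z\subset\C^d$ be the zero set of $J$. It is closed under conjugation. Evaluating \eqref{tensor} at $(z,\bar z)$ gives $Q(-4|\operatorname{Im}z|^2)=0$. As $Q$ has no negative root, $Z\subset\R^d$. A complex algebraic set contained in $\R^d$ is finite, so $A$ is finite-dimensional.

If $A$ had a nonzero nilpotent element, it would map onto $\R[\epsilon]/(\epsilon^2)$ by $X\mapsto z+\epsilon v$, for some real $v\ne0$. Then \eqref{tensor} would give $-2Q'(0)|v|^2\epsilon\epsilon'=0$, which is false. So $J$ is the ideal of all polynomials vanishing on $Z$, and $u$ is a linear combination of the functions $e^{z\cdot x/S}$ with $z\in Z$. Equivalently, $\mu=\beta*\gamma_\tau$ for a signed measure $\beta$ on $Z$ of mass one.

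By \eqref{tensor}, all distances in $Z$ occur among the centers. The equality $\Delta\mu=\Delta\mu^*$ says that the laws of the difference of two independent samples have the same rotation average for $\mu$ and $\mu^*$. Removing the common Gaussian factor gives $\Delta\beta=\Delta\alpha$ as signed measures. All $\binom N2$ distances therefore occur in $Z$, so $|Z|\ge N$. By Lemma~\ref{lem:clique}, we may take $Z=\{q_a\}$ after an isometry. Then $\beta_a\beta_b=w_aw_b$ for all $a\ne b$, so $\beta=\pm\alpha$. The total mass fixes the sign.
\end{pf}

\subsection{A density of infinite order}

Unlike in Theorem~\ref{thm:four}, some restriction on the target is unavoidable in the plane.

\begin{pro}\label{pro:inf}
There is a smooth positive density $\mu^*$ on $\R^2$ with Gaussian tails such that no isotropic potential, of any order, assembles $\mathcal O(\mu^*)$.
\end{pro}

\begin{pf}
Take increasing integers $N_1=2$, $N_2=3,N_3,\dots$ with $N_{j+1}/N_j\to\infty$. Let $0\le\psi\le1$ be smooth, nonzero and supported in $[1,2]$. In polar coordinates, put
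\[
\mu^*=\Big(1+\psi(r)\sum_j2^{-N_j}\cos N_j\vartheta\Big)\gamma .
\]
Given $k$, choose $J\ge3$ such that $N_j>kN_{j-1}$ for all $j\ge J$. Let $\mu'$ be obtained by changing the sign of the $J$-th term.

Expand the energy of an isotropic $k$-body potential into terms $e^{i(n_1\vartheta_1+\dots+n_k\vartheta_k)}$ with $n_l\in\{0,\pm N_1,\pm N_2,\dots\}$. Only terms with $\sum_l n_l=0$ contribute. In such a term, $N_j$ and $-N_j$ occur equally often for every $j\ge J$, since the largest unbalanced frequency could not be cancelled. The $J$-th coefficient therefore occurs to an even power, and $\En(\mu')=\En(\mu^*)$.

An isometry taking $\mu^*$ to $\mu'$ fixes their common centroid $0$ and preserves the harmonics of orders $2$ and $3$. It must be $\vartheta\mapsto\pm\vartheta$, which fixes $\mu^*$. Hence $\mu'\notin\mathcal O(\mu^*)$.
\end{pf}

\section{The interaction order of dispersion}

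\subsection{The exact order}

Let $e_j(C)$ be the $j$-th elementary symmetric function of the eigenvalues of a symmetric matrix $C$. The gradient of $e_{j+1}$ is
\[
T_j(C)=\sum_{l=0}^j(-1)^le_{j-l}(C)\,C^l .
\]
Write $C=\Sigma-mm^\top$, where $m$ and $\Sigma=\int xx^\top d\mu$ are linear in $\mu$. Since $e_j$ is affine along rank-one directions,
\begin{equation}\label{rankone}
e_j(\Sigma-mm^\top)=e_j(\Sigma)-m^\top T_{j-1}(\Sigma)\,m .
\end{equation}
Thus $e_j(C)$ has degree $j+1$ in $(m,\Sigma)$ for $1\le j\le d$. Differentiating \eqref{rankone} in $\Sigma$ shows that $T_j(C)$ has degree at most $j+1$.

\begin{theorem}\label{thm:disp}
Let $C^*\succ0$ have exactly $s$ distinct eigenvalues. Then $\mathcal S(C^*)$ is assembled by an isotropic polynomial potential of order $2s+2$. It is assembled by no potential of lower order, whether invariant or not.
\end{theorem}

\begin{pf}
\emph{Upper bound.} Put $e_j^*=e_j(C^*)$. The polynomials $t_j(\lambda)=\sum_{l\le j}(-1)^le^*_{j-l}\lambda^l$ have degree $j$. So the minimal polynomial $q$ of $C^*$ can be written as $\sum_{j=0}^sc_jt_j$. Define
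\[
\En=\sum_{j=1}^s\big(e_j(C)-e_j^*\big)^2+\Big\|\sum_{j=0}^sc_jT_j(C)\Big\|_F^2 .
\]
This is an isometry-invariant polynomial of degree at most $2s+2$ in $(m,\Sigma)$. It is therefore the energy of an isotropic potential of that order.

It vanishes exactly when $e_j(C)=e_j^*$ for $j\le s$ and $q(C)=0$. The second condition places the eigenvalues of $C$ among those of $C^*$. The first fixes $\tr C^j$ for $0\le j<s$, which determines their multiplicities through a Vandermonde system. The zero set is thus $\mathcal S(C^*)$.

\emph{Lower bound.} Suppose that a potential of order $k\le2s+1$ assembles $\mathcal S(C^*)$, and normalize $\min\En=0$. Let $\Lambda$ be the $s\times s$ diagonal matrix of the distinct eigenvalues.

Choose a finitely supported probability measure on $\R^s$ with mean zero and covariance $\Lambda$, whose support lies on no quadric. By varying its weights affinely, we can realize every pair of moments $(m,\Sigma)$ near $(0,\Lambda)$. Take the product with a fixed, finitely supported measure on $\R^{d-s}$ whose covariance has the remaining eigenvalues of $C^*$. On this family the energy is a polynomial $P(m,\Sigma)$ of degree at most $k$. Near $(0,\Lambda)$ it is nonnegative, and it vanishes exactly where all the polynomials
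\[
f_j=e_j(\Sigma-mm^\top)-e_j(\Lambda),\qquad j=1,\dots,s,
\]
vanish. Its gradient therefore vanishes at these points as well.

Let $\mathcal X$ be the complex zero set of $f_1,\dots,f_s$. A complex symmetric matrix with simple spectrum is diagonalized by a complex orthogonal matrix. Hence
\[
\mathcal X=\{(m,\,mm^\top+O\Lambda O^\top):m\in\C^s,\ O\in SO_s(\C)\}.
\]
By analytic continuation from the real parameters near $(0,I)$, both $P$ and $\nabla P$ vanish on $\mathcal X$. The gradients $\nabla_\Sigma f_j=T_{j-1}(C)$ are linearly independent on $\mathcal X$, because $I,C,\dots,C^{s-1}$ are. By the Jacobian criterion, $(f_1,\dots,f_s)$ is the ideal of all polynomials vanishing on $\mathcal X$.

We next verify the hypothesis of (F2). Place weights $w_0,\dots,w_s$ of sum one at the vertices of a regular simplex of side $\sqrt2$ in $\R^s$. The covariance is orthogonally equivalent to the restriction of $\operatorname{diag}(w)-ww^\top$ to the hyperplane of zero sum. Adding principal minors gives
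\[
e_j(C)=\sum_{|I|=j}\Big(\prod_{i\in I}w_i\Big)\Big(1-\sum_{i\in I}w_i\Big)=(j+1)\,e_{j+1}(w).
\]
The moments $(m,\Sigma)$ of the complex weights of sum zero form an $s$-dimensional linear space. On it, the highest-degree form of $f_j$ is $(j+1)e_{j+1}(w)$. Together with $e_1(w)=0$, the vanishing of these forms forces $w=0$. Their common zero set is a cone that meets an $s$-dimensional space only at the origin, so it has codimension $s$.

By (F2), $P=\sum_ja_jf_j$ with $\deg a_s\le k-(s+1)\le s$. On $\mathcal X$ we have $0=\nabla P=\sum_ja_j\nabla f_j$, so $a_s$ vanishes on $\mathcal X$. Apply (F2) to $a_s$. Since $\deg a_s<\deg f_s$, its representation does not involve $f_s$. Therefore
\[
P\in(f_1,\dots,f_{s-1}),
\]
where this ideal is zero if $s=1$.

Now change the constant coefficient of the characteristic polynomial of $\Lambda$ slightly. Its roots remain real and positive. This produces real points arbitrarily near $(0,\Lambda)$ with $f_1=\dots=f_{s-1}=0$ and $f_s\ne0$. They are ground states outside $\mathcal S(C^*)$, a contradiction.
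\end{pf}

\subsection{A planar control law of minimal order}

Let $d=2$ and $\lambda_1^*>\lambda_2^*>0$. Put $a=\tr C-\tr C^*$ and $b=\det C-\det C^*$. By \eqref{rankone}, the energy $a^2+b^2$ has the minimal order six. Its gradient law is
\begin{equation}\label{planar}
\dot p_i=-4\big(aI+b\operatorname{adj}C\big)z_i .
\end{equation}
No noise is needed here.

\begin{pro}[Almost global exponential convergence]
For every $n\ge3$ and every initial configuration with $\lambda_1(0)>\lambda_2(0)>0$, the covariance eigenvalues under \eqref{planar} converge exponentially to $(\lambda_1^*,\lambda_2^*)$. Initially distinct agents never collide.
\end{pro}

\begin{pf}
We have $\dot C=-8(aC+b\det(C)I)$, so the eigenvectors are constant and
\[
\dot\lambda_1=-8\lambda_1(a+b\lambda_2),\qquad
\dot\lambda_2=-8\lambda_2(a+b\lambda_1),\qquad
\tfrac{d}{dt}(\lambda_1-\lambda_2)=-8a(\lambda_1-\lambda_2).
\]
The inequalities $\lambda_1>\lambda_2>0$ persist. The energy is proper and strictly decreases away from the equilibria, of which there are finitely many. Each trajectory therefore converges to an equilibrium.

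At an equilibrium with $\lambda_1=\lambda_2=\lambda$ we have $a<0$. Otherwise $\lambda\ge\tr C^*/2$ and $b>0$, contradicting $\lambda(a+b\lambda)=0$. So $\lambda_1-\lambda_2$ grows near such a point. At an equilibrium with $\lambda_1>\lambda_2=0$ we have $a=0$ and $b<0$, so $\lambda_2$ grows nearby. Neither kind can be the limit.

The only remaining equilibrium has $a=b=0$. There $(a,b)$ are local coordinates, so the convergence is exponential. Finally, all $z_i$ solve the same linear differential equation, which excludes collisions.
\end{pf}

\section{Conclusions}

For the targets of Theorem~\ref{thm:lower}, a potential of order at most three cannot separate a shape from a mixture of two of its translates. Four bodies remove this obstruction. With aligned frames, they do so for every distribution with an exponential moment, through an explicit potential whose noisy gradient law works from every initial configuration. Without a common frame, they do so for generic densities and for the Gaussian mixtures of Theorem~\ref{thm:mixture}. A dispersion with $s$ distinct positive eigenvalues requires exactly $2s+2$ bodies, so a looser specification can need a higher order than a complete one.

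We have not treated sparse interaction graphs, explicit convergence rates, or the dynamics of the potentials in Section IV. The least order of laws that do not derive from a potential is also left open.

\begin{thebibliography}{99}
\bibitem{vonbrecht} J. H. von Brecht, D. Uminsky, T. Kolokolnikov and A. L. Bertozzi, ``Predicting pattern formation in particle interactions,'' \emph{Math. Models Methods Appl. Sci.}, vol. 22, 2012.
\bibitem{torquato} S. Torquato, ``Inverse optimization techniques for targeted self-assembly,'' \emph{Soft Matter}, vol. 5, 2009.
\bibitem{cohn} H. Cohn and A. Kumar, ``Algorithmic design of self-assembling structures,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 106, 2009.
\bibitem{shu} R. Shu, ``Break of radial symmetry for a class of attractive-repulsive interaction energy minimizers,'' arXiv:2412.20248.
\bibitem{source} J. Chen, J. Bautista Villar, B. Jayawardhana and H. Garcia de Marina, ``Dispersion formation control: from geometry to distribution,'' arXiv:2509.19784.
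\bibitem{liu} C. L. Liu, I. L. Donato Ridgley, M. L. Elwin, M. Rubenstein, R. A. Freeman and K. M. Lynch, ``Self-healing distributed swarm formation control using image moments,'' arXiv:2312.07523.
\bibitem{moments} J. Chen and H. Garcia de Marina, ``Distributed shaping of robot swarms through spatial moments of arbitrary order,'' arXiv:2611.19272.
\bibitem{bilyk} D. Bilyk, D. Ferizovi\'c, A. Glazyrin, R. Matzke, J. Park and O. Vlasiuk, ``Potential theory with multivariate kernels,'' \emph{Math. Z.}, vol. 301, 2022.
\bibitem{kagan} A. M. Kagan, Yu. V. Linnik and C. R. Rao, \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.
\bibitem{stein} Q. Liu, J. D. Lee and M. I. Jordan, ``A kernelized Stein discrepancy for goodness-of-fit tests,'' in \emph{Proc. ICML}, 2016.
\bibitem{nitanda} A. Nitanda, D. Wu and T. Suzuki, ``Convex analysis of the mean field Langevin dynamics,'' in \emph{Proc. AISTATS}, 2022.
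\bibitem{chizat} L. Chizat, ``Mean-field Langevin dynamics: exponential convergence and annealing,'' \emph{Trans. Mach. Learn. Res.}, 2022.
\bibitem{boutin} M. Boutin and G. Kemper, ``On reconstructing $n$-point configurations from the distribution of distances or areas,'' \emph{Adv. Appl. Math.}, vol. 32, 2004.
\bibitem{memoli} F. M\'emoli and T. Needham, ``Distance distributions and inverse problems for metric measure spaces,'' \emph{Stud. Appl. Math.}, vol. 149, 2022.
\bibitem{jaming} P. Jaming and M. N. Kolountzakis, ``Reconstruction of functions from their triple correlations,'' \emph{New York J. Math.}, vol. 9, 2003.
\bibitem{pronzato} L. Pronzato, H. P. Wynn and A. A. Zhigljavsky, ``Extended generalised variances, with applications,'' \emph{Bernoulli}, vol. 23, 2017.
\bibitem{gortler} S. J. Gortler, L. Theran and D. P. Thurston, ``Generic unlabeled global rigidity,'' \emph{Forum Math. Sigma}, vol. 7, 2019.
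\bibitem{moller} H. M. M\"oller and T. Sauer, ``H-bases for polynomial interpolation and system solving,'' \emph{Adv. Comput. Math.}, vol. 12, 2000.
\bibitem{bakry} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014, ch. 5.
\bibitem{sznitman} A.-S. Sznitman, ``Topics in propagation of chaos,'' in \emph{Lecture Notes in Math.}, vol. 1464. Springer, 1991.
\end{thebibliography}

\end{document}
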